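# HOW MUCH CAN THE AGES OF FACTS CERTIFY UNDER ARBITRARY DRIFT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen language model needs a rule for deciding which facts to answer from memory, and a certificate that few of those facts are about to expire. We determine what can be certified when the answers to a fixed population of queries change in an arbitrary way. Risk is the missed-stale rate averaged over release dates in the long run. A certificate must approve every rule of risk at most $\alpha$ whenever the world does not drift. For one fixed rule, a test on the ages of the currently valid facts keeps the risk at most $\alpha$ with no follow-up. For a class of rules on time-invariant features, with $k$ earlier periods of history, the minimax inflation of the risk obeys a trichotomy as $\varepsilon=\alpha(k+1)\to0$. It converges to the eluder dimension of the class when that is finite, has order $\log(1/\varepsilon)$ when only the star number is finite, and has order $\varepsilon^{-1/2}$ otherwise. Among single-snapshot methods that agree in the absence of drift, the one based on least concave majorants of the age distributions is exactly minimax. When the snapshot is used to choose a common deployment horizon, the minimax risk lies between $\alpha\ln(1+1/\alpha)$ and $\alpha\ln(e/\alpha)$.

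## 1 INTRODUCTION

The operator of a language model must decide on release day which stored facts can be used without retrieval. None of the relevant outcomes has been observed on that day, and waiting for them uses up the period that was to be certified. Older outcomes may mislead, because an election or a transfer window can invalidate many facts at once. One quantity is often available immediately: how long each current fact has already been true.

Research on temporal knowledge measures which answers change and how often (Dhingra et al., 2022; Piryani et al., 2026). The closest work, Anonymous (2027), forecasts the remaining lifetimes of known facts and applies conformal risk control (Angelopoulos et al., 2024) to missed stale answers. Its certificate needs fully resolved outcomes that are exchangeable with deployment, and it explicitly excludes arbitrary calendar drift. Other conformal results handle censoring (Candès et al., 2023), bounded departures from exchangeability (Barber et al., 2023), or restricted temporal dependence (Barber and Pananjady, 2025; Halkiewicz, 2026; Zhai et al., 2026). Online methods control time-averaged risk on arbitrary sequences by accumulating feedback on their earlier decisions (Gibbs and Candès, 2021; Feldman et al., 2023). Ages have their own literature. In a stationary population, age and remaining life have the same distribution, which is the Brouard–Carey equality (Vaupel, 2009; Carey, 2024). Current-duration studies exploit stationarity through the estimator of Grenander (1956); see Keiding et al. (2002). Gott (1993) predicts the remaining life of a single object from its age at a random observation time. These results leave open what ages certify about a drifting population, and what is lost when the rule is chosen after looking at the data.

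Let $L_\tau(S)$ be the fraction of queries that a rule $S$ answers from memory at anchor $\tau$ and whose facts expire within the deployment horizon. If a certificate approves the rules in $\mathcal C_\tau$, we study its *drift risk*

$$\sup_{\text{worlds}}\ \limsup_{N\to\infty}\ \frac1N\sum_{\tau=1}^N\ \sup_{S\in\mathcal C_\tau}L_\tau(S).\tag{1.1}$$

A drift risk of $0.05$ means that, however the world changes and whichever approved rules are deployed, missed stale answers average at most 5% over releases. Approving nothing would achieve zero. We therefore require approval of every rule with risk at most $\alpha$ in worlds that do not drift. Throughout, query weights and features are fixed in time, while change times are unrestricted.

We prove four results in this setting. First, a fixed rule can be certified with drift risk at most $\alpha$ from one snapshot of ages, whereas every certificate that sees only $k+1$ periods of outcomes has drift risk at least $1/(k+2)$. Second, our main theorem finds the order of the minimax drift risk for every class of rules and every archive length with $\alpha(k+1)$ small. Exactly three regimes occur. They are separated by the eluder dimension (Russo and Van Roy, 2013; Li et al., 2022) and the star number (Hanneke and Yang, 2015). Third, taking least concave majorants of the age distributions of any world produces another possible world. It follows that Grenander's construction is an exactly minimax way to extend a single-snapshot policy to drifting worlds. Fourth, choosing a common horizon from a snapshot inflates the minimax risk by a factor $(1+o(1))\ln(1/\alpha)$ as $\alpha\to0$.

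## 2 CERTIFICATION IN A DRIFTING WORLD

A *slot* is a present-tense query, such as a subject–relation pair. It has a feature $X$ in a countable set $\mathcal X$ and a set $D\subseteq\mathbb Z$ of times at which its answer changes. The feature may include the relation and a finite-precision embedding from a fixed model. A *world* is an arbitrary probability law $\mu$ of $(X,D)$. The randomness represents the choice of a query, so a finite knowledge base with any deterministic history is a world.

A spell is a maximal stretch of time during which the answer does not change. The age and remaining lifetime of the current spell are

$$A_\tau=\min\{j\ge1:\tau-j+1\in D\},\qquad \tilde T_\tau=\min\{u\ge1:\tau+u\in D\},$$

with $\min\emptyset=\infty$. Thus $A_\tau\le j$ exactly when $D$ meets $(\tau-j,\tau]$. The *snapshot* at $\tau$ is the law of $(X,A_\tau)$. Write $G_{x,\tau}(j)=\mu\{X=x,A_\tau\le j\}$ and $g_{x,\tau}(j)=\mu\{X=x,A_\tau=j\}$. In every world,

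$$\mu\{X=x,\tilde T_\tau\le u\}=G_{x,\tau+u}(u),\qquad g_{x,\tau+1}(j+1)\le g_{x,\tau}(j).\tag{2.1}$$

A world is *steady* if $(X,D+1)$ has the same law as $(X,D)$. This is our meaning of no drift.

When the deployment horizon is fixed, we take it as the unit of time. A *rule* $S\subseteq\mathcal X$ answers from memory if $X\in S$ and retrieves otherwise. Its missed-stale risk is

$$L_\tau(S)=\mu\{X\in S,\ \tau+1\in D\}.\tag{2.2}$$

Additional retrieval, for instance on facts the model does not know, can only lower this risk.

Fix a class $\mathcal S$ containing a nonempty rule, a level $\alpha\in(0,1)$, and an integer $k\ge0$. A *certificate of depth $k$* maps $\tau$ and the law of $(X,A_{\tau-k},\dots,A_\tau)$ to a set $\mathcal C_\tau\subseteq\mathcal S$. It sees every change in the archive and the start date of every spell that overlaps the archive. Depth zero is a single snapshot. The certificate is *complete* if, in every steady world and at every anchor, it approves all $S\in\mathcal S$ with $L_\tau(S)\le\alpha$. When nothing is approved, all queries are retrieved and the summand in (1.1) is zero. The *price of drift* is

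$$\kappa(\mathcal S,\alpha,k)=\frac1\alpha\inf\{\text{drift risk of }\mathcal C:\ \mathcal C\text{ is complete and has depth }k\}.\tag{2.3}$$

Averaging over anchors is unavoidable, since a world can look steady through any given date and then change completely. The certificate sees the whole population, so lower bounds on $\kappa$ are not caused by sampling error.

## 3 AGE CERTIFICATES: TESTS AND CONCAVE MAJORANTS

A rule $S$ passes the *age test* at $\tau$ if

$$\mu\{X\in S,\ A_\tau\le j\}\le\alpha j\qquad\text{for all }j\ge1.\tag{3.1}$$

The case $j=1$ is a backtest on the latest period. The other cases use the fact that an expiration leaves a young fact behind. After a shock replaces a mass $m$ of the facts in $S$, the rule fails for about $m/\alpha$ periods.

If start dates are interval censored, each age may be replaced by a valid lower bound. This makes (3.1) harder to pass. Its risk guarantees therefore survive any censoring mechanism, although completeness may be lost.

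An archive allows one more check. Call $\sigma$ a *jump* if $L_\sigma(S')>L_{\sigma-1}(S')$ for some $S'\in\mathcal S$. Because $L_\sigma(S')=\mu\{X\in S',A_{\sigma+1}=1\}$, depth-$k$ data reveal all jumps among $\tau-k,\dots,\tau-1$.

**Algorithm 1** Age certification

**Require:** Anchor $\tau$, depth-$k$ data, class $\mathcal S$, level $\alpha$.

1. If $k\ge1$ and one of $\tau-k,\dots,\tau-1$ is a jump, approve nothing.
2. Otherwise approve every $S\in\mathcal S$ that passes (3.1).

A second construction treats the features separately. Let $\hat G_{x,\tau}$ be the least concave majorant of $G_{x,\tau}$ on $\{0,1,2,\dots\}$. The *Grenander snapshot* has these age distributions and leaves the masses at age $\infty$ unchanged. It is always the snapshot of some steady world. The *Grenander test* approves $S$ if its risk in that world is at most $\alpha$:

$$\sum_{x\in S}\hat G_{x,\tau}(1)\le\alpha,\qquad\text{where }\hat G_{x,\tau}(1)=\sup_{j\ge1}\frac{G_{x,\tau}(j)}j.\tag{3.2}$$

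The majorant can also choose the horizon. For this purpose we pool all features, drop the index $x$, and use any time unit. The reported shelf life and its loss are

$$\hat u_\tau=\sup\{u\ge0:\hat G_\tau(u)\le\alpha\},\qquad Z_\tau=\mu\{D\cap(\tau,\tau+\hat u_\tau]\ne\emptyset\}.\tag{3.3}$$

In a steady world, $\hat u_\tau$ is the longest horizon over which at most a fraction $\alpha$ of facts expires. For a single fact it equals $\lfloor\alpha A_\tau\rfloor$. This is a version of Gott's rule, and it is the heuristic freshness rule of HTTP caches (Fielding et al., 2022).

## 4 THEORETICAL PROPERTIES

We start with one fixed rule and allow it to use recency. Given $S$ and a function $a:\mathcal X\to\{0,1,\dots\}$, the rule $(S,a)$ answers from memory when $X\in S$ and $A_\tau>a(X)$. Taking $a=0$ recovers $S$. All proofs are in Appendix A.

**Proposition 4.1.** *Approve the fixed rule $(S,a)$ at $\tau$ if*

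$$\mu\{X\in S,\ a(X)<A_\tau\le a(X)+j\}\le\alpha j\qquad\text{for all }j\ge1.$$

*In a steady world, the rule is approved if and only if its risk is at most $\alpha$. In every world, its risks at the approved anchors among $1,\dots,N$ sum to at most $\alpha N+1$.*

Recent outcomes cannot supply this guarantee without the ages.

**Proposition 4.2.** *A complete certificate that sees only $\tau$ and the law of $(X,D\cap[\tau-k,\tau])$ has drift risk at least $1/(k+2)$, even if $\mathcal S$ consists of one nonempty rule.*

The cost of choosing among rules depends on two parameters. The *eluder dimension* $\mathfrak e$ is the supremum of all $m$ for which there are $S_1,\dots,S_m\in\mathcal S$ and features

$$x_j\in S_j\setminus\bigcup_{i<j}S_i,\qquad j=1,\dots,m.$$

The *star number* $\mathfrak s\le\mathfrak e$ is defined in the same way with the union over $i\ne j$. Up to reversing the order, these are the combinatorial parameters in Li et al. (2022), taken relative to the rule that always retrieves.

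**Theorem 4.3.** *Let $\varepsilon=\alpha(k+1)\le1$ and $\kappa=\kappa(\mathcal S,\alpha,k)$. Exactly one of the following cases applies.*

*(i) If $\mathfrak e<\infty$, then $\kappa\le\mathfrak e$, and $\kappa\to\mathfrak e$ as $\varepsilon\to0$, uniformly in $k$.*

*(ii) If $\mathfrak s<\infty$ and $\mathfrak e=\infty$, then*

$$\tfrac1{16}\log_2(1/\varepsilon)\le\kappa\le2+\mathfrak s\lceil\log_2(1/\varepsilon)\rceil.$$

*(iii) If $\mathfrak s=\infty$, then*

$$\tfrac12\lfloor\varepsilon^{-1/2}\rfloor\le\kappa\le1+\sqrt{2/\varepsilon}.$$

*For $k=0$, this sharpens to $\lfloor\alpha^{-1/2}\rfloor\le\kappa\le\alpha^{-1/2}$.*

Each case contains a common design. Choosing which of $m$ relations to trust has limiting price exactly $m$. Tuning a threshold on a fixed score with infinitely many values has $\mathfrak s=1$ and $\mathfrak e=\infty$, so its price is logarithmic. Refitting a linear probe at each release can fall in the third case. Indeed, half-planes already have $\mathfrak s=\infty$ on the rational points of a circle, although their VC dimension is three.

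The archive length enters only through $\alpha(k+1)$. The bound $\kappa\le1+\sqrt{2/\varepsilon}$ in fact holds for every class and every $\varepsilon>0$, so the inflation disappears once the archive is much longer than $1/\alpha$ horizons. Apart from the refinement for $k=0$, which uses (3.2), the upper bounds follow from a finite-time inequality. Write $\log_2^+=\max\{\log_2,0\}$.

**Lemma 4.4.** *Fix any world and an integer $d\ge1$. Let $\mathcal T\subseteq\{1,\dots,N\}$ consist of anchors at least $d$ apart, and suppose $S_\tau\in\mathcal S$ passes (3.1) at each $\tau\in\mathcal T$. Then*

$$\sum_{\tau\in\mathcal T}L_\tau(S_\tau)\le1+\alpha N\min\left\{\mathfrak e,\ \ 1+\mathfrak s\left\lceil\log_2^+\frac1{\alpha d}\right\rceil,\ \ \sqrt{\frac2{\alpha d}}\right\},$$

*where terms with an infinite parameter are omitted. The third bound remains valid if $\{X\in S_\tau\}$ is replaced by an arbitrary event in both the test and the loss.*

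The last assertion covers scores built from anchor-time hidden states, event histories, or new checkpoints. Any such selection that passes the age test has long-run risk at most $\sqrt{2\alpha}$, with no sample splitting.

For a single snapshot we can identify an exactly optimal method. An *action* assigns each feature a trust horizon $u(x)\in\{0,1,\dots,\infty\}$, and its loss at $\tau$ is $\mu\{D\cap(\tau,\tau+u(X)]\ne\emptyset\}$. A rule $S$ is the action $u=\mathbf 1_S$. A *policy* $\pi$ assigns an action to each snapshot of a steady world, according to any objective. Its *Grenander extension* applies $\pi$ to the Grenander snapshot.

**Theorem 4.5.** *For every world $\mu$ there is a world $\hat\mu$ such that, at every anchor, the snapshot of $\hat\mu$ is the Grenander snapshot of $\mu$ and every action loses at least as much in $\hat\mu$ as in $\mu$. Consequently, among all extensions of a policy $\pi$ to arbitrary snapshots, the Grenander extension minimizes the worst-case average loss. This holds for every number $N$ of anchors and in the long run.*

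Testing a single snapshot for signs of drift therefore cannot improve the worst case. Every world has a counterpart that is at least as harmful and looks steady on every date. This fact also turns an analysis of (3.3) into a lower bound for all snapshot methods.

**Theorem 4.6.** *The shelf life (3.3) satisfies*

$$\alpha\ln\left(1+\frac1\alpha\right)\le\sup_\mu\limsup_{N\to\infty}\frac1N\sum_{\tau=1}^NZ_\tau\le\alpha\ln\frac e\alpha.$$

*No single-snapshot method that reports the longest horizon of risk at most $\alpha$ in every steady world has a smaller worst-case risk.*

The last result concerns a sample of slots and one specified release date. Its assumption of joint shift invariance is much weaker than independent sampling from a steady world. It permits common shocks and regime changes, and it needs no mixing.

**Corollary 4.7.** *Let $\mathcal S$ be totally ordered by inclusion. Suppose the slots $(X_i,D_i)$, $1\le i\le n+1$, are exchangeable and their joint law is invariant under a common time shift. Approve $S$ at $\tau$ if*

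$$\frac{1+\sum_{i=1}^n\mathbf 1\{X_i\in S,\ A_{i,\tau}\le j\}}{n+1}\le\alpha j\qquad\text{for all }j\ge1.\tag{4.1}$$

*Then, at every fixed $\tau$,*

$$\mathbb P(X_{n+1}\text{ lies in an approved rule and }\tau+1\in D_{n+1})\le\alpha\min\{|\mathcal S|,\ 1+\lceil\log_2(1/\alpha)\rceil\}.$$

*If the slots are independent draws from a steady world and $\gamma>0$, each fixed rule of risk at most $\alpha-\gamma-1/n$ is approved with probability at least $1-2e^{-2n\gamma^2}$.*

## 5 NUMERICAL ILLUSTRATION

Table 1 gives exact values for the single rule that answers every query from memory, with $\alpha=0.05$. The backtest approves the rule when its risk in the latest period was at most $\alpha$. This is the population version of conformal risk control on the most recent resolved block. In the shock worlds, all facts change together every $P$ periods. The backtest then approves at ages of at least 2 and the age test at ages of at least 20. Only the anchor with age $P$ incurs a loss.

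Table 1: **Long-run approval rate and missed-stale risk.**

| World | Backtest approval | Backtest risk | Age-test approval | Age-test risk |
|---|---|---|---|---|
| Steady, 4% change per period | 1.00 | .04 | 1.00 | .04 |
| Shocks, $P=2$ | .50 | .50 | .00 | .00 |
| Shocks, $P=4$ | .75 | .25 | .00 | .00 |
| Shocks, $P=20$ | .95 | .05 | .05 | .05 |
| Shocks, $P=100$ | .99 | .01 | .81 | .01 |

The methods agree in the steady world. Under shocks, the age test keeps the nominal level and pays for it with more retrieval.

## 6 CONCLUDING REMARKS

Left truncation is usually treated as a bias to correct. The ages behind it also record enough of the past to control missed stale answers under arbitrary changes to a fixed query population. With one snapshot and small $\alpha$, the minimax time-averaged risk of a complete certificate is $\alpha$ for a fixed rule, of order $\alpha\log(1/\alpha)$ for a freely tuned threshold, and asymptotic to $\sqrt\alpha$ for an unrestricted rule.

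These guarantees are not conditional on approval, and they do not limit the retrieval rate in drifting worlds. They also need true lower bounds on ages, which unrecorded changes would violate. The leading constant in the logarithmic case of Theorem 4.3 remains open.

## REFERENCES

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L., and Schuster, T. (2024). Conformal Risk Control. *International Conference on Learning Representations*.

Anonymous (2027). When Will a Model's Knowledge Expire? Submission to the *International Conference on Learning Representations*.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2023). Conformal Prediction Beyond Exchangeability. *Annals of Statistics*, 51(2), 816-845.

Barber, R. F. and Pananjady, A. (2025). Predictive Inference for Time Series: Why Is Split Conformal Effective Despite Temporal Dependence? *arXiv:2510.02471*.

Candès, E. J., Lei, L., and Ren, Z. (2023). Conformalized Survival Analysis. *Journal of the Royal Statistical Society Series B*, 85(1), 24-45.

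Carey, J. R. (2024). Ageing in the Wild, Residual Demography and Discovery of a Stationary Population Equality. In *Human Evolutionary Demography*. Open Book Publishers.

Dhingra, B., Cole, J. R., Eisenschlos, J. M., Gillick, D., Eisenstein, J., and Cohen, W. W. (2022). Time-Aware Language Models as Temporal Knowledge Bases. *Transactions of the Association for Computational Linguistics*, 10, 257-273.

Feldman, S., Ringel, L., Bates, S., and Romano, Y. (2023). Achieving Risk Control in Online Learning Settings. *Transactions on Machine Learning Research*.

Fielding, R., Nottingham, M., and Reschke, J. (2022). HTTP Caching. *RFC 9111*.

Gibbs, I. and Candès, E. J. (2021). Adaptive Conformal Inference Under Distribution Shift. *Advances in Neural Information Processing Systems*, 34.

Gott, J. R. (1993). Implications of the Copernican Principle for Our Future Prospects. *Nature*, 363, 315-319.

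Grenander, U. (1956). On the Theory of Mortality Measurement, Part II. *Skandinavisk Aktuarietidskrift*, 39, 125-153.

Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints*. Cambridge University Press.

Halkiewicz, S. M. S. (2026). Rolling-Origin Conformal Prediction under Local Stationarity and Weak Dependence. *arXiv:2605.08422*.

Hanneke, S. and Yang, L. (2015). Minimax Analysis of Active Learning. *Journal of Machine Learning Research*, 16, 3487-3602.

Katznelson, Y. and Weiss, B. (1982). A Simple Proof of Some Ergodic Theorems. *Israel Journal of Mathematics*, 42, 291-296.

Keiding, N., Kvist, K., Hartvig, H., Tvede, M., and Juul, S. (2002). Estimating Time to Pregnancy from Current Durations in a Cross-Sectional Sample. *Biostatistics*, 3(4), 565-578.

Li, G., Kamath, P., Foster, D. J., and Srebro, N. (2022). Understanding the Eluder Dimension. *Advances in Neural Information Processing Systems*, 35.

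Piryani, B., Mert, Z., and Jatowt, A. (2026). How Often Do Answers Change? Estimating Recency Requirements in Question Answering. *arXiv:2603.16544*.

Russo, D. and Van Roy, B. (2013). Eluder Dimension and the Sample Complexity of Optimistic Exploration. *Advances in Neural Information Processing Systems*, 26.

Vaupel, J. W. (2009). Life Lived and Left: Carey's Equality. *Demographic Research*, 20, 7-10.

Zhai, P. S., Cheng, M., and Wu, W. B. (2026). Conformal Coverage of Time Series: Validity and Inference. *arXiv:2609.33868*.

## APPENDIX

Appendix A.1 treats steady worlds and fixed rules. Appendices A.2 and A.3 prove the two sides of the trichotomy. Appendix A.4 treats concave majorants and shelf life, and Appendix A.5 treats finite samples.

## A THEORETICAL DETAILS AND PROOFS

### A.1 STEADY WORLDS AND FIXED RULES

We first record a classical description of stationary age distributions.

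**Lemma A.1.** *A snapshot belongs to a steady world if and only if every $G_x$ is concave. In a steady world, $\mu\{X=x,\tilde T_\tau\le u\}=G_x(u)$.*

*Proof.* In a steady world, $g_{x,\tau}$ does not depend on $\tau$. The identity and the monotonicity of $g_x$ then follow from (2.1).

Conversely, suppose $g_x$ is nonincreasing on the positive integers. For each $t\ge1$, give mass $t\{g_x(t)-g_x(t+1)\}$ to slots with feature $x$ that change every $t$ periods with a uniform phase. Give mass $g_x(\infty)$ to slots that never change. This world is steady, and its mass at age $j$ is $\sum_{t\ge j}\{g_x(t)-g_x(t+1)\}=g_x(j)$. □

In particular, $G_x(j)\le jG_x(1)$ and $L_\tau(S)=\sum_{x\in S}G_x(1)$ in a steady world. Both (3.1) and (3.2) are therefore complete. So is Algorithm 1, because steady worlds have no jumps.

*Proof of Proposition 4.1.* In a steady world, a feature $x\in S$ contributes

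$$\mu\{X=x,A_\tau>a(x)\}-\mu\{X=x,A_{\tau+1}>a(x)+1\}=g_x(a(x)+1)$$

to the risk. Since $g_x$ is nonincreasing, the left side of the test is at most $j$ times the risk, with equality at $j=1$. This proves the first claim.

Now take any world, and consider only approved anchors in $\{1,\dots,N\}$. A spell causes at most one missed stale answer, because it ends immediately afterwards. The total risk is thus at most the expected number of distinct spells answered from memory at these anchors.

The first anchor contributes at most one spell. Let $\sigma<\tau$ be consecutive approved anchors. A spell answered at $\tau$ with $A_\tau>a(X)+\tau-\sigma$ was already current, and answered, at $\sigma$. A newly answered spell must therefore satisfy $X\in S$ and $a(X)<A_\tau\le a(X)+\tau-\sigma$. By the test, this has probability at most $\alpha(\tau-\sigma)$. Summing over consecutive anchors proves the claim. □

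*Proof of Proposition 4.2.* Choose $x\in S\in\mathcal S$, and let $X=x$ and $D=(k+2)\mathbb Z$. At each anchor $\tau\equiv-1\pmod{k+2}$, the window $[\tau-k,\tau]$ contains no change. The data agree with those of the steady world in which $X=x$ and $D=\emptyset$. Completeness forces approval of $S$, and $L_\tau(S)=1$. □

### A.2 UPPER BOUNDS FOR CLASSES OF RULES

*Proof of Lemma 4.4.* A slot is *exposed* at $\tau\in\mathcal T$ if $X\in S_\tau$, and *missed* if in addition $\tau+1\in D$. A *link* of a slot is a pair $\tau<\tau'$ of consecutive exposures with a miss at $\tau$. Its length is $\Delta=\tau'-\tau\ge d$. The intervals $(\tau,\tau']$ belonging to the links of one slot are disjoint, so their lengths sum to at most $N$. Every miss starts a link unless it occurs at the last exposure. Writing $\Lambda$ for the number of links, we have

$$\sum_{\tau\in\mathcal T}L_\tau(S_\tau)\le1+\mathbb E\Lambda.\tag{A.1}$$

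*Eluder bound.* Fix $\tau'\in\mathcal T$. For each feature in $S_{\tau'}$ that was exposed earlier, take its latest exposure before $\tau'$. Let $r(\tau')$ be the smallest of these times, or $\tau'$ if there are none. A link ending at $\tau'$ forces $X\in S_{\tau'}$ and $A_{\tau'}\le\tau'-r(\tau')$. By (3.1),

$$\mathbb E\Lambda\le\alpha\sum_{\tau'\in\mathcal T}\{\tau'-r(\tau')\}=\alpha\sum_{t=1}^N\#\{\tau'\in\mathcal T:r(\tau')<t\le\tau'\}.$$

If $r(\tau')<t\le\tau'$, then $S_{\tau'}$ contains a feature outside every $S_\sigma$ with $\sigma\in\mathcal T\cap[t,\tau')$. The rules counted for one $t$, listed chronologically, thus form a sequence as in the definition of $\mathfrak e$. Hence $\mathbb E\Lambda\le\alpha N\mathfrak e$.

*Star bound.* Fix integers $M\ge1$ and $t\in\{1,\dots,N\}$. Consider the event that the slot has a link with

$$t-M\le\tau<t\le\tau'<t+M.\tag{A.2}$$

A slot has at most one such link. Choose a minimal subset of $\mathcal T\cap[t,t+M)$ whose rules have the same union as all rules in that window. By minimality, each chosen rule has a feature that lies in no other chosen rule. At most $\mathfrak s$ anchors are therefore chosen.

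On the event (A.2), $X\in S_\sigma$ for some chosen anchor $\sigma$. The change at $\tau+1\le t\le\sigma$ gives $A_\sigma\le\sigma-\tau\le2M$. By (3.1), the event has probability at most $2M\alpha\mathfrak s$.

A link of length $\Delta$ satisfies (A.2) for exactly $(\min\{\Delta,2M-\Delta\})_+$ values of $t$. Moreover,

$$\frac{(\min\{\Delta,2M-\Delta\})_+}{2M}=\min\left\{1,\frac\Delta M\right\}-\min\left\{1,\frac\Delta{2M}\right\}.$$

Summing the probability bound over $t$ and dividing by $2M$ yields

$$\mathbb E\sum_{\text{links}}\left[\min\left\{1,\frac\Delta M\right\}-\min\left\{1,\frac\Delta{2M}\right\}\right]\le\alpha N\mathfrak s.$$

Add these inequalities for $M=2^jd$, $0\le j<J$. Since $\Delta\ge d$, the brackets telescope to at least $1-\Delta/(2^Jd)$. It follows that

$$\mathbb E\Lambda\le\alpha N\mathfrak sJ+\frac N{2^Jd}.$$

Taking $J=\lceil\log_2^+(1/(\alpha d))\rceil$ gives the second bound.

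*Unrestricted bound.* Let $B_\tau$ be the event that the slot is missed at $\tau$ and was also missed at an earlier anchor of $\mathcal T$. Put $m_\tau=\mu(B_\tau)$. The total risk is at most $1+\sum_\tau m_\tau$. On $B_\tau$, the age is at most the time since the previous miss, so

$$\sum_\tau\mathbb E(A_\tau\mathbf 1_{B_\tau})\le N.$$

The test gives $\mu(B_\tau\cap\{A_\tau\le j\})\le\alpha j$. Therefore

$$\mathbb E(A_\tau\mathbf 1_{B_\tau})=\sum_{j\ge0}\mu(B_\tau\cap\{A_\tau>j\})\ge\sum_{j\ge0}(m_\tau-\alpha j)_+\ge\frac{m_\tau^2}{2\alpha}.$$

Thus $\sum_\tau m_\tau^2\le2\alpha N$. The first anchor has $m_\tau=0$, and there are at most $N/d$ others. The Cauchy–Schwarz inequality gives $\sum_\tau m_\tau\le N\sqrt{2\alpha/d}$. This argument did not use that exposure is determined by $X$. □

*Proof of the upper bounds in Theorem 4.3.* For (i), use the age test alone and apply Lemma 4.4 with $d=1$.

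For (ii) and (iii), use Algorithm 1 and select any approved rule at each anchor that has one. If $\tau$ is not a jump, the selected rule satisfies

$$L_\tau(S_\tau)\le L_{\tau-1}(S_\tau)=\mu\{X\in S_\tau,A_\tau=1\}\le\alpha.$$

These anchors contribute at most $\alpha N$. A jump blocks approval at the next $k$ anchors, so jumps at which a rule is approved are at least $k+1$ apart. Apply Lemma 4.4 to them with $d=k+1$. Add the two contributions, take the supremum over selections, divide by $\alpha N$, and let $N\to\infty$. This gives both bounds, and the square-root bound needs no restriction on $\mathcal S$ or $\varepsilon$.

For the refinement at $k=0$, use (3.2) and put $w_x=\mu\{X=x\}$. Let $\tau<\tau'$ be consecutive exposures of a feature $x$. The probability that $X=x$ and this pair is a link is at most

$$G_{x,\tau'}(\tau'-\tau)\le\min\{w_x,\ (\tau'-\tau)\hat G_{x,\tau'}(1)\}\le\sqrt{w_x(\tau'-\tau)}\,\sqrt{\hat G_{x,\tau'}(1)}.$$

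Over all features and pairs, the terms $w_x(\tau'-\tau)$ sum to at most $N$. By (3.2), the terms $\hat G_{x,\tau'}(1)$ sum to at most $\alpha N$. Cauchy–Schwarz gives $\mathbb E\Lambda\le N\sqrt\alpha$, and (A.1) gives $\kappa\le\alpha^{-1/2}$. □

### A.3 WORLDS THAT IMITATE STEADINESS

We build worlds whose archive is exactly that of a steady world just before each shock. The construction starts from a combinatorial object.

A *schedule at level $\beta$* has distinct features $x_1,\dots,x_m$, rules $S_j\in\mathcal S$ containing $x_j$, and positive weights $w_j$ with sum at most one. It also has a periodic map $J:\mathbb Z\to\{0,1,\dots,m\}$ that takes every positive value in this range. The value zero marks an idle round. With $\Delta_i(n)=n-\max\{n'<n:J(n')=i\}$, we require

$$\sum_{i:\,x_i\in S_j}\frac{w_i}{\Delta_i(n)}\le\beta\qquad\text{whenever }J(n)=j\ge1.\tag{A.3}$$

The *yield* $Y$ is the average of $w_{J(n)}$ over a period, where $w_0=0$.

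**Lemma A.2.** *Let $b\ge1$ be an integer. A schedule at level $\beta=\alpha b$ with yield $Y$ implies*

$$\kappa(\mathcal S,\alpha,k)\ge\frac b{b+k}\cdot\frac Y\beta.$$

*Proof.* Create a group of mass $w_i$ with feature $x_i$ for each $i$. Give any remaining mass the feature $x_1$ and let it never change. Within each group, the age will always be uniform on some set $\{1,\dots,t\}$. Three one-step moves preserve this form.

- *Reset:* every slot changes, and $t$ becomes $1$.
- *Grow:* each slot changes with probability $1/(t+1)$, independently of its past, and $t$ becomes $t+1$.
- *Hold:* exactly the slots of age $t$ change, and $t$ stays the same.

Set $\tau_n=n(b+k)$. In the step from $\tau_n$ to $\tau_n+1$, reset group $J(n)$, if any, and grow all other groups. Then apply $b-1$ grow steps followed by $k$ hold steps to every group, which reaches $\tau_{n+1}$. Each group is reset infinitely often in the past, so these instructions define a world.

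At $\tau_n-k$, group $i$ has uniform age with $t=b\Delta_i(n)$, and only hold steps follow until $\tau_n$. Its vector $(A_{\tau_n-k},\dots,A_{\tau_n})$ therefore has the same law as that of a slot changing every $b\Delta_i(n)$ periods with a uniform phase. The depth-$k$ data at $\tau_n$ are thus those of a steady world. If $J(n)=j\ge1$, the risk of $S_j$ in that steady world is

$$\sum_{i:\,x_i\in S_j}\frac{w_i}{b\Delta_i(n)}\le\frac\beta b=\alpha.$$

Every complete certificate approves $S_j$ at $\tau_n$. In the actual world group $j$ is then reset, so $L_{\tau_n}(S_j)\ge w_j$. The drift risk is at least $Y/(b+k)$. □

**Lemma A.3.** *Let $m\ge1$ and $q\ge3$ be integers.*

*(a) If $m\le\mathfrak s$ and $m^2\beta\le1$, there is a schedule at level $\beta$ with $Y/\beta=m$.*

*(b) If $m\le\mathfrak e$ and $q^{2(m-1)}\beta\le1$, there is a schedule at level $\beta$ with $Y/\beta\ge m(1-2/q)$.*

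*Proof.* For (a), take rules and features from the definition of $\mathfrak s$. Set $w_j=m\beta$ and let $J$ cycle through $1,\dots,m$. The sum in (A.3) has the single term $m\beta/m=\beta$, and $Y=m\beta$.

For (b), take rules and features from the definition of $\mathfrak e$, so that $S_l$ contains no $x_j$ with $j>l$. Put

$$P_j=q^{2(j-1)},\qquad w_j=(1-1/q)\beta P_j.$$

Then $\sum_jw_j\le\beta P_m(1-1/q)/(1-q^{-2})\le1$. Set $J(n)=j$ if $P_j$ divides $n$ and, for every $l$ with $j<l\le m$, the interval $[n,n+q^{l-j}P_j)$ contains no multiple of $P_l$. At most one $j$ qualifies, because divisibility of $n$ by $P_l$ excludes every $j<l$. Set $J(n)=0$ if none qualifies.

Among the multiples of $P_j$, index $l$ excludes $q^{l-j}$ out of every $q^{2(l-j)}$. The total excluded fraction is at most $\sum_{r\ge1}q^{-r}=1/(q-1)<1$. Every index is therefore used, and

$$Y\ge\sum_{j=1}^m\frac{w_j}{P_j}\left(1-\frac1{q-1}\right)=m\beta\left(1-\frac2q\right).$$

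It remains to check (A.3). Suppose $J(n)=l$. Then $n$ is a multiple of $P_l$, so the exclusion rule gives $\Delta_j(n)\ge q^{l-j}P_j$ for $j<l$. Divisibility gives the same inequality for $j=l$. Hence

$$\sum_{j\le l}\frac{w_j}{\Delta_j(n)}\le(1-1/q)\beta\sum_{r\ge0}q^{-r}=\beta.\qquad\square$$

*Proof of the lower bounds in Theorem 4.3.* For (i), fix $q\ge3$ and take $b=q(k+1)$, so that $\beta=q\varepsilon$ and $b/(b+k)\ge q/(q+1)$. If $\varepsilon\le q^{1-2\mathfrak e}$, Lemmas A.2 and A.3(b) with $m=\mathfrak e$ give

$$\kappa\ge\mathfrak e\,\frac{q-2}{q+1}.$$

Since $q$ is arbitrary, $\kappa\to\mathfrak e$ uniformly in $k$.

For the other cases take $b=k+1$. Then $\beta=\varepsilon$, and $b/(b+k)$ is at least $1/2$ and equals $1$ when $k=0$. For (ii), apply Lemma A.3(b) with $q=4$ and $m=1+\lfloor\log_{16}(1/\varepsilon)\rfloor$. This gives $\kappa\ge m/4\ge\log_2(1/\varepsilon)/16$. For (iii), apply Lemma A.3(a) with $m=\lfloor\varepsilon^{-1/2}\rfloor$. □

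### A.4 CONCAVE MAJORANTS AND SHELF LIFE

*Proof of Theorem 4.5.* We work with one feature at a time and suppress $x$. The majorant $\hat G_\tau$ is nondecreasing, vanishes at zero, and has the same limit as $G_\tau$. Put $\hat g_\tau(j)=\hat G_\tau(j)-\hat G_\tau(j-1)$ and $\hat g_\tau(\infty)=g_\tau(\infty)$. We claim that

$$\hat g_{\tau+1}(j+1)\le\hat g_\tau(j),\qquad j\in\{1,2,\dots,\infty\},\tag{A.4}$$

where $\infty+1=\infty$. The case $j=\infty$ holds because $A_{\tau+1}=\infty$ implies $A_\tau=\infty$.

For $y>0$, let $b_\tau(y)$ be the largest maximizer of $G_\tau(j)-yj$ over $j\ge0$. It exists because $G_\tau$ is bounded. It is the last point at which the supporting line of slope $y$ touches $\hat G_\tau$. This gives the standard switch relation (Groeneboom and Jongbloed, 2014)

$$\hat g_\tau(j)\ge y\iff b_\tau(y)\ge j,\qquad 1\le j<\infty.$$

Write $b=b_\tau(y)$ and $b'=b_{\tau+1}(y)$, and suppose $b'>b+1$. Optimality of $b'$ and (2.1) give

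$$y(b'-b-1)\le G_{\tau+1}(b')-G_{\tau+1}(b+1)\le G_\tau(b'-1)-G_\tau(b).$$

Then $b'-1>b$ also maximizes $G_\tau(j)-yj$, a contradiction. Thus $b_{\tau+1}(y)\le b_\tau(y)+1$ for every $y>0$, and the switch relation yields (A.4).

Define a time-inhomogeneous Markov chain on $\{1,2,\dots,\infty\}$. From state $j$ at time $\tau$, it moves to $j+1$ with probability $\hat g_{\tau+1}(j+1)/\hat g_\tau(j)$ and otherwise moves to $1$, with $0/0=0$. These are probabilities by (A.4). The transition carries $\hat g_\tau$ to $\hat g_{\tau+1}$ at every state other than $1$. It also does so at $1$, because the total masses agree. After normalizing by the mass of the feature, Kolmogorov's extension theorem gives a chain indexed by $\mathbb Z$ with these marginals.

Let $D$ be the set of times at which the chain is in state $1$. The state then equals the age. Mixing over features defines $\hat\mu$, whose snapshots are the Grenander snapshots of $\mu$. By (2.1),

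$$\hat\mu\{X=x,\tilde T_\tau\le u\}=\hat G_{x,\tau+u}(u)\ge G_{x,\tau+u}(u)=\mu\{X=x,\tilde T_\tau\le u\}$$

for finite $u$. Letting $u\to\infty$ covers infinite horizons, and summing over $x$ compares the losses of any action.

Finally, let $\pi'$ be any extension of $\pi$. By Lemma A.1, every snapshot of $\hat\mu$ belongs to a steady world. At each anchor, $\pi'$ therefore takes in $\hat\mu$ the action that the Grenander extension takes in $\mu$, and it loses at least as much. Averaging over anchors and taking the supremum over $\mu$ completes the proof. □

*Proof of Theorem 4.6.* The optimality statement follows from Theorem 4.5 applied to worlds with a single feature. We prove the two inequalities.

*Upper bound.* We use a greedy covering in the style of Katznelson and Weiss (1982). Fix $\theta\in(\alpha,1)$ and call an anchor $\tau\ge1$ *bad* if $Z_\tau>\theta$. For a bad anchor, let $h(\tau)$ be the smallest $u$ with $\mu\{\tilde T_\tau\le u\}>\theta$. It is finite and at most $\hat u_\tau$. If bad anchors exist, let $\sigma_0$ be the first. Let $\sigma_{i+1}$ be the first bad anchor at or after $\sigma_i+h(\sigma_i)$, for as long as there is one. The intervals $[\sigma_i,\sigma_i+h(\sigma_i))$ cover all bad anchors.

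Put $\Delta=\sigma_{i+1}-\sigma_i$ and $h=h(\sigma_{i+1})$. Since $\Delta\ge h(\sigma_i)$, (2.1) gives $\hat G_{\sigma_{i+1}}(\Delta)>\theta$. Since $\hat G_{\sigma_{i+1}}(h)\le\alpha$, we have $h<\Delta$. Concavity now gives

$$\alpha\ge\hat G_{\sigma_{i+1}}(h)\ge\frac h\Delta\,\theta.$$

Hence $h\le\alpha\Delta/\theta$, and at most $h(\sigma_0)+\alpha N/\theta$ anchors in $\{1,\dots,N\}$ are bad. The reverse Fatou lemma yields

$$\limsup_{N\to\infty}\frac1N\sum_{\tau=1}^NZ_\tau\le\alpha+\int_\alpha^1\frac\alpha\theta\,d\theta=\alpha\ln\frac e\alpha.$$

*Lower bound.* Index slots by a uniform variable $V\in(0,1)$. Given shock sizes $m_t\in[0,1]$, let a slot change at $t$ when $V\le m_t$. Then

$$G_\tau(j)=\max_{\tau-j<t\le\tau}m_t,\qquad Z_\tau=\sup_{\tau<t\le\tau+\hat u_\tau}m_t,$$

where empty maxima are zero. Define the *score* of a finite pattern $(m_1,\dots,m_n)$ as

$$\sum_{\tau=0}^{n-1}\max\{m_t:\tau<t\le\min(n,\tau+\hat u_\tau)\},$$

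with $\hat u_\tau$ computed after setting $m_0=1$. Any other past can only lower $G_\tau$ and raise $\hat u_\tau$. A pattern therefore earns at least its score wherever it is placed.

Let $Y_n(m)$ be the supremum of the scores of patterns of length $n$ with entries at most $m$. Concatenation shows that $Y_n(m)$ is superadditive in $n$. By Fekete's lemma, $v(m)=\lim_nY_n(m)/n$ exists. It lies in $[0,1]$ and is nondecreasing in $m$. Repeating patterns periodically shows that the worst-case risk is at least $v(1)$.

We next prove the recursion

$$v(m)\ge\frac{\alpha m+\int_0^mv(y)\,dy}{\alpha+m},\qquad0<m\le1.\tag{A.5}$$

Fix an integer $K\ge1$, take $n$ large, and set $h=\lfloor\alpha Kn/m\rfloor\ge1$. Form a cycle from $K$ nearly optimal patterns of length $n$, with entries bounded by $mi/K$ for $i=K-1,\dots,0$ in that order. Append $h-1$ zeros and one shock of size $m$. Repeat this cycle after the initial value $m_0=1$.

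In a given cycle, let $t_0$ be the time at which the $K$ patterns end, and take $t_0\le\tau<t_0+h$. Three kinds of shock can enter $G_\tau(j)$.

- A shock in pattern $i$ of this cycle has size at most $mi/K$ and enters only if $j>in$.
- A shock in an earlier cycle has size at most $m$ and enters only if $j>Kn$.
- The initial shock has size one. After $\lceil1/m\rceil$ cycles, it enters only if $j>Kn/m$.

In all but finitely many cycles, therefore, $G_\tau(j)\le mj/(Kn)$ for every $j$. The same linear bound holds for $\hat G_\tau$, so $\hat u_\tau\ge h$. Each of these $h$ anchors then loses at least $m$, because its horizon includes the shock at $t_0+h$. The $K$ patterns earn their scores at the other anchors. Consequently,

$$v(m)\ge\frac{hm+\sum_{i=0}^{K-1}Y_n(mi/K)}{h+Kn}.$$

Letting $n\to\infty$ and then $K\to\infty$ proves (A.5), since the monotone function $v$ is Riemann integrable.

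The function $v_0(m)=\alpha\ln(1+m/\alpha)$ satisfies (A.5) with equality. Put $\delta=\sup_{0\le m\le1}\{v_0(m)-v(m)\}_+$. Subtracting gives $v_0(m)-v(m)\le m\delta/(\alpha+m)$, so $\delta\le\delta/(1+\alpha)$ and $\delta=0$. Thus $v(1)\ge\alpha\ln(1+1/\alpha)$. □

### A.5 FINITE SAMPLES

*Proof of Corollary 4.7.* Let $\mu$ be the uniform law on the $n+1$ realized slots. A rule that passes (4.1) passes (3.1) in this world. Among the rules that pass (3.1) at $\tau$, choose $S_\tau$ to contain as many of these slots as possible. If none passes, the loss is zero.

Because the rules are nested, the set of slots in $S_\tau$ is uniquely determined and includes the slots of every approved rule. This set is equivariant under permutations of the slots and under time shifts. By exchangeability, the probability in the corollary is at most $\mathbb EL_\tau(S_\tau)$. By shift invariance, that expectation does not depend on $\tau$.

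A nested class has $\mathfrak s=1$ and $\mathfrak e\le|\mathcal S|$. Applying Lemma 4.4 with $d=1$ to each realized world gives

$$\mathbb EL_\tau(S_\tau)\le\frac1N+\alpha\min\{|\mathcal S|,\ 1+\lceil\log_2(1/\alpha)\rceil\}.$$

Letting $N\to\infty$ proves the first claim.

For the second claim, let $p_j=\mathbb P(X_1\in S,A_{1,\tau}\le j)$, and let $\hat p_j$ be its empirical frequency among the first $n$ slots. Lemma A.1 gives $p_j\le j(\alpha-\gamma-1/n)$. Failure of (4.1) at $j$ implies $\hat p_j>\alpha j-1/n\ge p_j+j\gamma$. Put $z=e^{-2n\gamma^2}$. By Hoeffding's inequality and a union bound, the rule fails with probability at most

$$\min\Big\{1,\sum_{j\ge1}z^{j^2}\Big\}\le\min\Big\{1,\frac z{1-z}\Big\}\le2z.\qquad\square$$
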